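\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\lc}{l_{\rm c}}
\newcommand{\ls}{l_{\rm s}}
\newcommand{\cc}{c_{\rm c}}
\newcommand{\rg}{r_{\rm g}}
\newcommand{\qs}{q_{\rm s}}
\newcommand{\Po}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Lim}{\operatorname{\overline{Lim}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Periodic Event-Triggered Boundary Control of Neuron Growth with Long Sampling Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Periodic event-triggered control (PETC) of tubulin-driven axon growth is known to give local exponential convergence, provided that the sampling period is below a dwell time and the closed loop is assumed to be well posed. We determine which periods can be used. For all positive model constants, at most one arithmetic progression of periods is resonant at the target. For every other period, a finite-dimensional PETC that samples only the axon length gives a well-posed closed loop that is locally exponentially stable in the $L^2$-norm, at any prescribed rate. For a resonant period we find the supremum of the attainable rates. Under a bound on the degradation rate, which the nominal biological constants satisfy, we also obtain a global result for all periods outside a countable set. A switched full-state PETC then attains any prescribed rate from every nonnegative $H^1$ profile and every positive length, keeping the concentration nonnegative and the length positive. All periods up to an explicit bound are admissible in both results. For the nominal constants this bound is about 11 minutes, whereas the earlier design used 0.5 milliseconds.
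\end{abstract}

\section{Introduction}

An axon grows when tubulin, produced in the soma, is carried to the growth cone and assembled into microtubules. It retracts when the supply is too small. Continuum models of this process were given by McLean, van Ooyen and Graham \cite{mclean} and by Diehl, Henningsson, Heyden and Perna \cite{diehl}. The second model couples a parabolic partial differential equation (PDE) on a moving interval with ordinary differential equations (ODEs) for the cone concentration and the axon length.

Feedback control of this model was introduced by Demir, Koga and Krstic. Using PDE backstepping, they obtained state feedback \cite{dkk21}, output feedback from the length and the flux at the cone \cite{dkk22}, and delay compensation \cite{dkkdelay}. These stabilization results are local. For the classical Stefan problem, the energy balance and the maximum principle give results for large data, also under sampling \cite{kkk}. The axon model has in addition transport, degradation and a nonlinear dynamic boundary condition.

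A biological actuator cannot be adjusted continuously. This motivates sampled-data control \cite{kk} and periodic event-triggered control (PETC), in which a trigger is checked at multiples of a period $h$ \cite{hdt,rd}. An event-triggered law for the axon is given in \cite{dkk23}. The work closest to ours is that of Demir, Diagne and Krstic \cite{ddk}, who convert that law into a PETC. Their Theorem~3 states local exponential convergence in $L^2$ under full-state feedback. It assumes well-posedness and requires that $h$ not exceed a dwell time, which is about $0.54$ ms in the example of their first version. Their revised version also assumes $g>2D+a$, in the notation below.

We improve that theorem for the same plant and actuator. Our feedback is designed for the sampled system and does not emulate the backstepping law.
\begin{itemize}
\item Theorem~\ref{th:local} is local and holds for all positive model constants. Any decay rate is attained from samples of the length alone, unless $h$ lies in one arithmetic progression. For such $h$ we find the supremum of the attainable rates.
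\item Theorem~\ref{th:global} is global and assumes $g\lc^2\le D+a\lc$. For all $h$ outside a countable set, a switched full-state PETC attains any rate from every nonnegative $H^1$ initial state and preserves nonnegativity.
\end{itemize}
Well-posedness is proved in both cases. The global controller first grows the axon beyond the target and then brings it back, and we do not estimate this overshoot.

Several of our tools are classical. Loss of controllability under sampling goes back to Kalman, Ho and Narendra \cite{khn}; see \cite{logemann} for linear infinite-dimensional systems. The count of non-real eigenvalues is an instance of Pontryagin's argument for forms with one negative square. Comparison of cumulative masses is familiar from chemotaxis \cite{jl}. Moving along a curve of steady states is the method of Coron and Tr\'elat \cite{ct}, and a staircase version under positivity constraints appears in \cite{pz}. The steps specific to this paper are the spectral analysis, the barriers for the axon, and the passage through lengths at which the sampled linearization cannot be stabilized.

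Section~II presents the model and its well-posedness. Section~III studies the sampled system. Section~IV gives the PETC designs and the two theorems, and Section~V evaluates their conditions for the nominal constants.

\section{Tubulin-Driven Axon Growth Modeling and Well-Posedness}

\subsection{The axon growth model}

\subsubsection{The moving boundary PDE}
The plant of \cite{ddk} is
\begin{align}
&c_t=Dc_{xx}-ac_x-gc,\qquad 0<x<l(t),\label{s1}\\
&c_x(0,t)+c(0,t)=-\qs(t),\qquad c(l(t),t)=\cc(t),\\
&\lc\dot c_{\rm c}=f(\cc)-Dc_x(l(t),t),\\
&\dot l=\rg(\cc-c_\infty),\label{s4}
\end{align}
where
\[
f(c)=(a-g\lc)c-\rg(c+\sigma)(c-c_\infty),\qquad \sigma=\tilde r_{\rm g}\lc/\rg .
\]
Here $c$ and $\cc$ are the tubulin concentrations in the axon and the cone, $l$ is the length, and $\qs$ is the input at the soma. The constants $D,a,g$ describe diffusion, transport and degradation. The cone is described by its size $\lc$, the growth and assembly constants $\rg,\tilde r_{\rm g}$, and the equilibrium concentration $c_\infty$. All seven constants are positive. We write
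\[
v_0=\rg c_\infty,\qquad g_0=g+\frac{a^2}{4D},\qquad \Po=\partial_t-D\partial_x^2+a\partial_x+g .
\]
Note that $\dot l\ge -v_0$ whenever $\cc\ge0$.

Throughout, $h>0$ is the sampling period, $\N=\{1,2,\dots\}$, and $\qs$ is constant on each interval $[nh,(n+1)h)$. An \emph{initial state} consists of $l_0>0$ and $c_0\in H^1(0,l_0)$, with $\cc(0)=c_0(l_0)$. A \emph{solution} has $l>0$ and $c$ continuous. On compact time intervals it has $\cc\in H^1$ and $c_t,c_{xx}\in L^2$, and it satisfies \eqref{s1}--\eqref{s4} almost everywhere. The letter $C$ denotes constants that may change from line to line.

\subsubsection{Steady states and reference errors}
The steady state of length $L>0$ and its input are
\begin{align}
&c^L(x)=c_\infty\big(K_+e^{\lambda_+(x-L)}+K_-e^{\lambda_-(x-L)}\big),\qquad q^L=-c^L_x(0)-c^L(0),\label{ss}\\
&\lambda_\pm=\frac{a\pm\sqrt{a^2+4Dg}}{2D},\qquad K_\pm=\frac12\pm\frac{a-2g\lc}{2\sqrt{a^2+4Dg}} .\notag
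\end{align}
We use \eqref{ss} for all $x\ge0$. Note that $K_->0$ and $\mu:=-\lambda_->0$. The amount of free tubulin in the steady state of length $y\ge0$ is
\[
m(y)=\lc c_\infty+\int_0^y c^y(x)\,dx .
\]
It satisfies $c^L(x)=m'(L-x)$ for $x\le L$, and
\begin{equation}\label{mode}
Dm''+am'-gm=0,\qquad m(0)=\lc c_\infty,\qquad m'(0)=c_\infty .
\end{equation}
Since $D(e^{ay/D}m')'=ge^{ay/D}m$, both $m$ and $m'$ stay positive. Thus $c^L>0$ on $[0,L]$.

The reference errors relative to the length $L$ are
\[
u=c-c^L,\qquad z_1=\cc-c_\infty,\qquad z_2=l-L,\qquad U=-(\qs-q^L).
\]
They satisfy $\Po u=0$ and $u_x(0,t)+u(0,t)=U$. We measure them by
\[
E_p^L=\|u\|_{L^p(0,l)}+|z_1|+|z_2|,\qquad p\in\{2,\infty\}.
\]
The target length is $\ls>0$, and $E_p:=E_p^{\ls}$.

\subsubsection{A fixed domain}
We use a change of variables of Hanzawa type. Choose $\chi\in C^\infty[0,L]$ equal to $0$ near $0$ and to $1$ near $L$. For small $z_2$, the map $x=\xi+z_2\chi(\xi)$ takes $[0,L]$ onto $[0,l]$. Put $j=1+z_2\chi'$, $\tilde c(\xi,t)=c(x,t)$ and $w=\tilde c-c^L$. Then
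\begin{align*}
&w_t=\frac Dj\Big(\frac{\tilde c_\xi}{j}\Big)_\xi-\frac{a-\rg z_1\chi}{j}\,\tilde c_\xi-g\tilde c,\qquad w_\xi(0)+w(0)=U,\qquad w(L)=z_1,\\
&\lc\dot z_1=f(c_\infty+z_1)-f(c_\infty)-Dw_\xi(L),\qquad \dot z_2=\rg z_1 .
\end{align*}
We call $Z=(w,z_1,z_2)$ a \emph{chart at $L$}. Let $H=L^2(0,L)\times\R^2$, with squared norm $\|w\|^2+\lc z_1^2+z_2^2$, and let $V=\{Z:w\in H^1,\ w(L)=z_1\}$. For small $z_2$, the norm $\|Z\|_H$ is comparable to $E_2^L$, and $E^L_\infty\le C\|Z\|_V$. In the dual space $V'$ the system reads
\begin{equation}\label{abs}
\dot Z=AZ+BU+\mathcal N(Z).
\end{equation}
Here $\langle B,Z\rangle=-Dw(0)$, and $A$ is the linear part. It is the sum of the self-adjoint operator with form $-D\|w_\xi\|^2+Dw(0)^2$ on $V$ and a bounded operator $V\to H$. Hence $A$ has compact resolvent and generates an analytic semigroup on $H$. The remainder $\mathcal N$ is affine in $w$, smooth in $(z_1,z_2)$, and vanishes to second order at $0$. Its only term with two derivatives is $D(j^{-2}-1)w_{\xi\xi}$, whose coefficient vanishes near both ends.

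We use two standard facts about $\dot Z=AZ+BU+F$, with $U$ constant, on an interval of length at most $h$ \cite{lm}.
\begin{itemize}
\item[(R0)] If $Z(0)\in H$ and $F\in L^2(V')$, there is a unique solution in $L^2(V)\cap H^1(V')\cap C(H)$.
\item[(R1)] If $Z(0)\in V$ and $F\in L^2(H)$, it lies in $H^1(H)\cap C(V)$ and has $w\in L^2(H^2)$.
\end{itemize}
In both cases the solution is bounded linearly by the data, uniformly in the length of the interval. For (R1), one first subtracts a fixed smooth function that carries the boundary value $U$.

\subsection{Comparison and well-posedness}

\begin{lemma}\label{lem:cp}
Let $l\in C^1[t_0,t_1]$ be positive. Let $v$ be continuous on $0\le x\le l(t)$, with $v_t,v_{xx}\in L^2$, $\Po v\le0$ and $v(\cdot,t_0)\le0$. Suppose that at each end the outward derivative of $v$ is at most $Cv$ whenever $v>0$ there. Then $v\le0$.

In particular, if $\Po u=0$ and $u_x(0,t)+u(0,t)=U(t)$, then
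\begin{equation}\label{sup}
\|u(t)\|_\infty\le 2e^{(9D+3a)(t-t_0)}\max\Big\{\|u(t_0)\|_\infty,\ \sup_{[t_0,t]}|U|,\ \sup_{s\in[t_0,t]}|u(l(s),s)|\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Multiplying by $v_+$ and using the trace inequality gives
\[
\tfrac12\tfrac{d}{dt}\|v_+\|^2\le-D\|\partial_xv_+\|^2+C\big(v_+(0)^2+v_+(l)^2\big)\le C\|v_+\|^2 ,
\]
so $v_+=0$. For \eqref{sup}, take $v=\pm u-\kappa e^{(9D+3a)(t-t_0)}(1+e^{-3x})$, where $\kappa$ is the maximum in \eqref{sup}. Then $\Po v\le0$, $v(l)\le0$ and $-v_x(0)\le v(0)$.
\end{proof}

\begin{lemma}\label{lem:wp}
Every initial state and input give a unique maximal solution, with the following properties.
\begin{enumerate}
\item[(a)] It can end at a finite time only if $\cc$ is unbounded or $\inf l=0$.
\item[(b)] If $c_0\ge0$, then $c\ge0$ as long as, at each time, $\qs(t)\ge0$ or $c(0,t)\ge0$.
\item[(c)] With $\bar c=c_\infty+2a/\rg$, and with $C$ depending only on $h$ and the model constants,
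\begin{align}
\|c(t)\|_\infty&\le\max\Big\{\bar c,\ \|c_0\|_\infty,\ \sup_{s\le t}c(0,s)\Big\},\label{b1}\\
\|c(t)\|_\infty&\le C\big(1+\|c_0\|_\infty+|\qs(0)|\big)\qquad(t\le h)\label{b2}
\end{align}
hold as long as $c\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat a constant input. Use a chart at $L=l_0$. In the space of (R1) on $[0,\tau]$, consider the functions with the given initial value that lie within distance one of the linear solution. On this set $z_2=O(\sqrt\tau)$. The $(z_1,z_2)$-components of two such functions differ by at most $C\sqrt\tau$ times their distance, and the terms of $\mathcal N$ with at most one derivative are Lipschitz from $C(V)$ to $L^\infty(H)$. So $\mathcal N$, as a map into $L^2(H)$, has size and Lipschitz constant $O(\sqrt\tau)$. The contraction principle gives local existence and uniqueness.

Suppose that $\cc$ is bounded and $\inf l>0$ on a finite interval $[0,t^*)$. Then $l$ has a limit $L>0$, and in a chart at $L$,
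\[
\|\mathcal N(Z)\|_H\le C|z_2|\,\|w\|_{H^2}+C(1+\|Z\|_V).
\]
On a short interval ending at $t^*$, these terms are absorbed in the estimate (R1). Hence $Z$ has a limit in $V$ and the solution continues. This proves (a).

Let $v=\min\{c,0\}$ or $v=(c-\kappa)_+$ with $\kappa\ge\bar c$, and put $\mathcal E=\frac12\|v\|^2+\frac12\lc v(l)^2$. The terms containing $c_x(l)$ cancel, and
\begin{equation}\label{en}
\dot{\mathcal E}\le-D\|v_x\|^2+v(0)\big(Dc(0)+D\qs+\tfrac a2v(0)\big)+v(l)\big(f(\cc)+\tfrac12(\dot l-a)v(l)\big).
\end{equation}
Moreover $v(0)^2\le v(l)^2+2\|v\|\|v_x\|$, whatever the length.

For $v=\min\{c,0\}$, the hypothesis of (b) bounds the soma term by $Cv(0)^2$. Since $f(0)>0$, the cone term is at most $Cv(l)^2$ on compact time intervals. Gronwall's inequality gives (b).

For $v=(c-\kappa)_+$, the cone term is at most $v(l)\cc(a-\dot l/2)\le0$. If $\kappa$ is the right side of \eqref{b1}, the soma term vanishes, which proves \eqref{b1}. If $\kappa=\max\{\bar c,\|c_0\|_\infty\}$, then $\mathcal E(0)=0$ and $\dot{\mathcal E}\le C\mathcal E+C(\kappa+|\qs|)^2$. This bounds $\cc$, and \eqref{sup} applied to $c$ gives \eqref{b2}.
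\end{proof}

\section{The Sampled-Data System and Its Resonances}

\subsection{Linearization over one period}
In a chart at $L$, put
\[
S=e^{Ah},\qquad B_h=\int_0^he^{As}B\,ds\in H,\qquad \mathcal CZ=z_2 .
\]
The operator $S$ is compact.

\begin{lemma}\label{lem:map}
There is a smooth map $\mathcal F$ from a neighborhood of $0$ in $H\times\R$ to $H$, with
\[
\mathcal F(Z,U)=SZ+B_hU+O(\|Z\|_H^2+U^2),
\]
for which the following holds. If $E_2^L(0)+|U|$ is small enough, the solution with constant input $U$ exists on $[0,h]$, $Z(h)=\mathcal F(Z(0),U)$, and
\begin{equation}\label{inter}
\sup_{[0,h]}E_p^L\le C\big(E_p^L(0)+|U|\big)\quad(p=2,\infty),\qquad E_\infty^L(h)\le C\big(E_2^L(0)+|U|\big).
\end{equation}
\end{lemma}

\begin{proof}
The term $D(j^{-2}-1)w_{\xi\xi}$ can be integrated by parts without boundary terms. Hence $\mathcal N$ is smooth from a neighborhood of $0$ in the space of (R0) to $L^2(V')$. On a small ball of radius $\rho$ its Lipschitz constant is $O(\rho)$, uniformly over the intervals $[0,\tau]$ with $\tau\le h$. The implicit function theorem gives a unique small solution of \eqref{abs}. It depends smoothly on $(Z(0),U)$ and has norm at most $C(\|Z(0)\|_H+|U|)$. Its value at $h$ defines $\mathcal F$.

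By continuity in $\tau$, the solution of Lemma~\ref{lem:wp} stays in the small ball and coincides with this one. It exists up to $h$ by Lemma~\ref{lem:wp}(a). This proves the bound for $p=2$. Since $|u(l)|\le C(|z_1|+|z_2|)$, the bound for $p=\infty$ follows from \eqref{sup}. Finally, the $L^2(V)$ bound gives a time in $[0,h]$ at which $E_\infty^L\le C(E_2^L(0)+|U|)$. Apply \eqref{sup} from that time.
\end{proof}

\subsection{Resonant periods}
Define the following constants, which do not depend on $L$:
\begin{equation}\label{hstar}
s_0=\frac{v_0(a-g\lc)}{D},\qquad \Omega=\Big(s_0+\frac{v_0}{\lc}\Big)(s_0+g)+\tilde r_{\rm g}s_0,\qquad
h_*=\begin{cases}\pi/\sqrt\Omega,&\Omega>0,\\ \infty,&\Omega\le0.\end{cases}
\end{equation}

\begin{proposition}\label{pr:spec}
For every $L>0$, the operator $A$ has at most one eigenvalue $s$ with $\Im s>0$. Such an eigenvalue satisfies $|s-s_0|^2<\Omega$.
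\end{proposition}

\begin{proof}
An eigenvector with $z_2=0$ has $z_1=0$ and $w(L)=w_\xi(L)=0$, so it vanishes. We may therefore take $z_2=\rg$, and then $z_1=s$. The function $\psi(y)=(w-z_2\chi c^L_x)(L-y)$ is the linearized error in the original coordinates. It satisfies
\begin{align}
&D\psi''+a\psi'=(g+s)\psi,\qquad \psi'(L)=\psi(L),\label{eig}\\
&\psi(0)=s-s_0,\qquad D\psi'(0)=Q(s):=\lc s^2-f'(c_\infty)s+as_0+gv_0 .\notag
\end{align}
These equations do not involve $\chi$. From $f'(c_\infty)=a-g\lc-v_0-\tilde r_{\rm g}\lc$ we get $Q(s_0)=\lc\Omega$. For non-real $s$, put $\psi_s=\psi/(s-s_0)$. Then $\psi_s(0)=1$ and
\[
D\psi_s'(0)=\Phi(s):=\frac{Q(s)}{s-s_0}=\lc s+\Phi_0+\frac{\lc\Omega}{s-s_0},\qquad \Phi_0\in\R .
\]
Let $s,s'$ be eigenvalues in the upper half-plane. Green's formula for \eqref{eig}, divided by $s-\bar s'\neq0$, gives
\begin{equation}\label{gram}
\int_0^Le^{ay/D}\psi_s\overline{\psi_{s'}}\,dy+\lc=\frac{\lc\Omega}{(s-s_0)(\bar s'-s_0)} .
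\end{equation}
Taking $s'=s$ proves the bound. For two distinct eigenvalues, the left side of \eqref{gram} forms the Gram matrix of two independent vectors $(\psi_s,1)$, so it has rank two. The right side forms a matrix of rank at most one, which is a contradiction.
\end{proof}

\begin{definition}
Let $\lambda(L)$ be the eigenvalue with positive imaginary part, when it exists. The period $h$ is \emph{resonant at $L$} if $\lambda(L)$ exists and $h\Im\lambda(L)\in\pi\N$. It is \emph{critical at $L$} if in addition $\Re\lambda(L)=0$.
\end{definition}

The periods resonant at a given length form at most one arithmetic progression. By Proposition~\ref{pr:spec}, no period $h\le h_*$ is resonant at any length.

\begin{lemma}\label{lem:hautus}
Let $\vartheta\ne0$ be an eigenvalue of $S$. Unless $h$ is resonant at $L$ and $|\vartheta|=e^{h\Re\lambda(L)}$, every eigenvector $Z$ for $\vartheta$ has $\mathcal CZ\ne0$, and every left eigenvector $\varphi$ has $\varphi B_h\ne0$.

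If $h$ is resonant at $L$, there is a real functional $\varphi\neq0$ with $\varphi S=e^{h\lambda(L)}\varphi$ and $\varphi B_h=0$.
\end{lemma}

\begin{proof}
We saw that eigenvectors of $A$ have $z_2\ne0$. Next, for every $s\in\mathbb C$ and $F\in H$, the equation $(s-A)Z-BU=F$ has a solution $(Z,U)$. Indeed, put $z_2=0$. The two scalar equations determine $z_1=w(L)$ and $w_\xi(L)$. Solve the ODE for $w$ from $\xi=L$, and put $U=w_\xi(0)+w(0)$. A left eigenvector of $A$ that annihilated $B$ would therefore annihilate all of $H$, so there is none.

The eigenspace of $S$ for $\vartheta$ is spanned by the eigenspaces of $A$ for the eigenvalues $s$ with $e^{sh}=\vartheta$ \cite[Sec.~IV.3]{en}. The same holds for the adjoints. Two such eigenvalues differ by a nonzero multiple of $2\pi i/h$. By Proposition~\ref{pr:spec}, this occurs only in the excluded case. Otherwise $s$ is unique, and $\varphi B_h=(\int_0^he^{st}dt)\,\varphi B$. The integral vanishes only if $sh\in2\pi i\mathbb Z\setminus\{0\}$, which is again the excluded case.

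At resonance, $e^{h\lambda(L)}$ is real. The real and imaginary parts of a left eigenvector of $A$ for $\lambda(L)$ then span a plane of left eigenvectors of $S$. A nonzero element of this plane annihilates $B_h$.
\end{proof}

\begin{proposition}\label{pr:lines}
For each $h$, a compact subset of $(0,\infty)$ contains only finitely many lengths at which $h$ is resonant. Only countably many periods are critical at some length.
\end{proposition}

\begin{proof}
Let $\mathcal L\subset\mathbb C$ be a line that avoids $-g_0$, let $I\subset(0,\infty)$ be compact, and let $\varepsilon>0$. We show that only finitely many $L\in I$ have $\lambda(L)\in\mathcal L$ and $\Im\lambda(L)\ge\varepsilon$. The first claim then follows from the finitely many lines $\Im s=n\pi/h$, $n\in\N$, that meet the disc of Proposition~\ref{pr:spec}. The second follows from the imaginary axis.

For $\Im s>0$, put $\varpi=\sqrt{(s+g_0)/D}$ and $b=a/(2D)$. Solving \eqref{eig} gives the eigenvalue equation
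\[
e^{2\varpi L}(\varpi-b-1)\big(\varpi+b+\Phi(s)/D\big)=(\varpi+b+1)\big(\varpi-b-\Phi(s)/D\big).
\]
The number $\varpi$ is not real, and the two factors containing $\Phi$ have sum $2\varpi\ne0$. So no factor vanishes at a solution. The equation thus reads $e^{2\varpi L}=\mathcal R(\varpi)$, where $\mathcal R$ is rational and $\mathcal R(-\varpi)=1/\mathcal R(\varpi)$.

Suppose that there are infinitely many such $L$. The pairs $(\lambda(L),L)$ then accumulate at a solution $(s_1,L_1)$. All solutions near this one lie on the graph of a holomorphic branch $L(s)=\log\mathcal R(\varpi)/(2\varpi)$. By analyticity, $L(s)$ is real on a segment $s=s_1+\tau d$ of $\mathcal L$, with $\tau$ real. Differentiation gives
\[
L'(s)+\frac{L(s)}{2(s+g_0)}=\frac{\mathcal R'(\varpi)}{4D\varpi^2\mathcal R(\varpi)}=:r(s).
\]
The right side is even in $\varpi$, so $r$ is rational in $s$. On the segment $d\,L'(s)$ is real, and hence
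\[
L(s)\,\Im\frac{d}{2(s+g_0)}=\Im\big(d\,r(s)\big).
\]
The factor multiplying $L(s)$ is nonzero because $-g_0\notin\mathcal L$. So $L$ is rational in $\tau$, and therefore in $s$. Now $2\varpi L$ is an odd rational function of $\varpi$ whose exponential is rational. It must be constant, and thus zero. This contradicts $L_1>0$.
\end{proof}

\section{Periodic Event-Triggering Mechanism}

\begin{definition}
A PETC with period $h$ computes, at each time $nh$, a candidate input $q_n$ and a threshold $\theta_n\ge0$ from the measurements sampled up to that time. It has two parts.
\begin{enumerate}
\item The event trigger: $t_0^p=0$ and
\[
t^p_{k+1}=\inf\{nh>t_k^p:\Gamma^p(nh)>0\},\qquad \Gamma^p(nh)=\big(q_n-\qs(t_k^p)\big)^2-\theta_n^2 .
\]
\item The control law: on $[t_k^p,t_{k+1}^p)$, the input $\qs$ equals the candidate computed at $t_k^p$.
\end{enumerate}
\end{definition}

Events are at least $h$ apart, so there is no Zeno behavior. On $[nh,(n+1)h)$ we have $|\qs-q_n|\le\theta_n$.

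\subsection{Local exponential stability under PETC}
Work in a chart at $\ls$, and let $U_n$ be the value of $U$ on $[nh,(n+1)h)$. We use the controller
\begin{equation}\label{ctrl}
\begin{aligned}
&q_n=q^{\ls}-K\hat Z_n,\qquad \theta_n=\gamma\|\hat Z_n\|_H,\\
&\hat Z_{n+1}=\hat S\hat Z_n+B_hU_n+G\big(l(nh)-\ls-\mathcal C\hat Z_n\big),\qquad \hat Z_0=0 .
\end{aligned}
\end{equation}
Here $K$ is a bounded functional on $H$, $G\in H$, and $\hat S$ has finite rank. So $\hat Z_n$ stays in a fixed finite-dimensional space, and the only measurement is $l(nh)$. Put
\[
\omega^*(h)=\begin{cases}-\Re\lambda(\ls),&\text{if $h$ is resonant at $\ls$},\\ +\infty,&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{th:local}
Let the model constants, $\ls$, $h$ and $\omega$ be any positive numbers.
\begin{enumerate}
\item[(a)] If $\omega<\omega^*(h)$, there are $K,G,\hat S$ and $\gamma,r,C>0$ with the following property. For $p\in\{2,\infty\}$ and every initial state with $E_p(0)\le r$, the plant \eqref{s1}--\eqref{s4} under the PETC \eqref{ctrl} has a unique solution for all $t\ge0$, and
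\begin{equation}\label{dec}
E_p(t)\le Ce^{-\omega t}E_p(0).
\end{equation}
\item[(b)] If $\omega>\omega^*(h)$, there are no $p\in\{2,\infty\}$ and $r,C>0$ such that every initial state with $c_0>0$ and $E_p(0)\le r$ admits an input, constant between sampling times, for which \eqref{dec} holds for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The operator $S$ has finitely many eigenvalues of modulus at least $e^{-\omega h}$. By Lemma~\ref{lem:hautus} and the Hautus test, the system on their spectral subspace is controllable and observable. Pole placement on this subspace leaves the rest of the spectrum unchanged. It gives real $K$ and $G$ such that $S+B_hK$ and $S-G\mathcal C$ have spectral radii less than $e^{-\omega h}$.

Let $\mathcal M$ be the linear closed-loop operator acting on $Y_n=(Z(nh),\hat Z_n)$ when $U_n=K\hat Z_n$. If $\hat S=S$, it is triangular in the variables $(Z,Z-\hat Z)$, with these two operators on the diagonal. The spectral radius is upper semicontinuous, and $S$ is a norm limit of finite-rank operators. So we can fix $\hat S$ of finite rank, and an equivalent norm, such that $\|\mathcal M\|<e^{-\omega h}$.

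The trigger ensures $|U_n-K\hat Z_n|\le\gamma\|\hat Z_n\|_H$. For $\gamma\le1$ and small $Y_n$, Lemma~\ref{lem:map} gives existence over the next period and
\[
\|Y_{n+1}\|\le\big(\|\mathcal M\|+C\gamma+C\|Y_n\|\big)\|Y_n\| .
\]
For small $\gamma$ and $r$, induction yields $\|Y_n\|\le e^{-\omega nh}\|Y_0\|$. Since $\|Y_0\|\le CE_p(0)$, the estimates \eqref{inter} give \eqref{dec}.

(b) Here $h$ is resonant at $\ls$. Take $\varphi$ from Lemma~\ref{lem:hautus}, put $\vartheta=e^{h\lambda(\ls)}$, and choose $Z^0\in V$ with $\varphi Z^0=1$. For small $\varepsilon>0$, the initial state $\varepsilon Z^0$ is positive and has $E_p(0)\le C\varepsilon$. Suppose that \eqref{dec} holds for some input. Then $E_2(t)\le C\varepsilon e^{-\omega t}$.

We first show that the input is small. Put $k=1+a/D$, and let $\psi$ be smooth, supported in $[0,\ls/2]$, and equal to $e^{-kx}$ near $0$. Then
\[
\frac d{dt}\int\psi u\,dx=-DU+\int(D\psi''+a\psi'-g\psi)u\,dx .
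\]
Integration over one period gives $|U_n|\le C\varepsilon$. So Lemma~\ref{lem:map} applies, and for each fixed $n$ we get $\varphi Z(nh)=\vartheta^n\varepsilon+O(\varepsilon^2)$. Letting $\varepsilon\to0$ gives $|\vartheta|^n\le Ce^{-\omega nh}$, with $C$ independent of $n$. This contradicts $|\vartheta|=e^{-\omega^*(h)h}>e^{-\omega h}$.
\end{proof}

\begin{remark}
The obstruction in (b) does occur. As $L\to0$, the equation $\psi'(L)=\psi(L)$ tends, locally uniformly in $s$, to $Q(s)=D(s-s_0)$. Suppose that $a\ge g\lc$ and $0<D+f'(c_\infty)<2\sqrt{\lc gv_0}$. This quadratic equation then has non-real roots in the right half-plane. By Rouch\'e's theorem, $\Re\lambda(\ls)>0$ for small $\ls$, and no positive rate is attainable at a resonant period.
\end{remark}

\subsection{Design of the controller for large initial errors}

\subsubsection{The tubulin balance}
Define
\[
W(x,t)=\sigma l+\lc\cc+\int_x^lc(y,t)\,dy,\qquad T(t)=W(0,t).
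\]
Thus $T$ is the total amount of tubulin, free or assembled. The flux at the soma is
\[
J=ac(0,t)-Dc_x(0,t)=(a+D)c(0,t)+D\qs .
\]
By \eqref{mode}, its steady value is $J^L=gm(L)$. Differentiating $W$ along \eqref{s1}--\eqref{s4} gives
\begin{equation}\label{W}
\Po W=g\sigma l,\qquad (W+\lc W_x)\big|_{x=l}=\sigma l,\qquad \dot T+gT=J+g\sigma l,\qquad \lc\cc=W(l,t)-\sigma l .
\end{equation}
The quadratic term of the cone equation has disappeared. Put $k_0=\max\{1/\lc,\sqrt{g/D}\}$, so that
\begin{equation}\label{k0}
\Po e^{-k_0x}\le-ak_0e^{-k_0x},\qquad (1+\lc\partial_x)e^{-k_0x}\le0 .
\end{equation}
For $\ell>0$, let
\[
\tau(\ell)=(k_0\ell+\ln2)/g,\qquad T_*(\ell)=2e^{k_0\ell}(\sigma\ell+2\lc c_\infty).
\]

\begin{lemma}\label{lem:grow}
Suppose that $c\ge0$ and $T(t)\ge T_*(\ell)(1-e^{-g(t-t_1)})$ on $[t_1,t_2]$. Then $\dot l(t)\ge v_0$ whenever $t_1+\tau(\ell)\le t\le t_2$ and $l(t)\le\ell$.
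\end{lemma}

\begin{proof}
By \eqref{W}, \eqref{k0} and Lemma~\ref{lem:cp}, we have $W\ge T_*(\ell)(e^{-k_0x}-e^{-g(t-t_1)})$. At the stated times this gives $W(l,t)\ge\sigma\ell+2\lc c_\infty$, and so $\cc\ge2c_\infty$.
\end{proof}

The next result shows that the flux determines the long-time state. It needs the condition
\begin{equation}\label{cond}
g\lc^2\le D+a\lc .
\end{equation}
For a family of solutions, we write $\Lim\phi=\limsup_{t\to\infty}\sup\phi(t)$, with the supremum taken over the family.

\begin{proposition}\label{pr:flux}
Assume \eqref{cond}. Consider a family of nonnegative solutions on $[0,\infty)$ for which $l$ and $\|c\|_\infty$ are uniformly bounded on bounded time intervals. If $\delta:=\Lim|J-J^L|\le J^L/2$, then
\[
\Lim E_\infty^L\le C_1\delta ,
\]
where $C_1$ depends only on the model constants and not on $L$.
\end{proposition}

\begin{proof}
Extend $m$ by $m(y)=\lc c_\infty e^{y/\lc}$ for $y<0$. Then $m:\R\to(0,\infty)$ is an increasing $C^1$ bijection and is piecewise smooth. Also $\inf m'/m>0$, because $m'/m\to\mu$ at $+\infty$. We have
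\begin{equation}\label{mm}
\begin{aligned}
&Dm''+am'-gm=0,\quad m-\lc m'\ge0&&(y>0),\\
&Dm''+am'-gm\ge0,\quad m-\lc m'=0&&(y<0).
\end{aligned}
\end{equation}
The inequality for $y<0$ is \eqref{cond}. For $y>0$, the function $m-\lc m'$ solves the ODE in \eqref{mode}. It vanishes at $0$ with slope $c_\infty(D+a\lc-g\lc^2)/D\ge0$, so it is a nonnegative multiple of $e^{\mu y}-e^{-\lambda_+y}$.

Fix $0<\varepsilon\le\lc c_\infty/12$. Choose $t_1$ such that $|J-J^L|\le\delta+g\varepsilon$ for $t\ge t_1$, throughout the family. Define $L_\pm\in\R$ by $m(L_\pm)=m(L)\pm(\delta/g+3\varepsilon)$. Since $\delta/g+3\varepsilon\le\frac34m(L)$ and $m(L)\ge\lc c_\infty$, the lower bound on $m'/m$ gives
\begin{equation}\label{gap}
L_+-L_-\le C\min\{1,\delta+\varepsilon\}.
\end{equation}
Our barriers are
\begin{gather*}
\Lambda_+(t)=\max\{L_+,\ \Lambda-\varepsilon'(t-t_1)\},\qquad \Lambda_-(t)=\min\{L_-,\ -\Lambda+\varepsilon'(t-t_1)\},\\
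W_\pm(x,t)=m(\Lambda_\pm-x)+\sigma\Lambda_\pm\mp\varepsilon e^{-k_0x}.
\end{gather*}
Take $\Lambda>|L_\pm|$ so large that $\Lambda_-<l<\Lambda_+$ and $W_-\le0\le W\le W_+$ at $t_1$, throughout the family. Then take $\varepsilon'>0$ such that
\[
\varepsilon'\Big(\sigma+\sup_{y\le\Lambda}m'(y)\Big)\le\varepsilon\min\{g,\ ak_0e^{-k_0\Lambda}\},\qquad \varepsilon'<\frac{\rg}{\lc}\,\varepsilon e^{-k_0\Lambda}.
\]
As long as $\Lambda_-\le l\le\Lambda_+$, the relations \eqref{k0} and \eqref{mm} give
\[
\pm(\Po W_\pm-g\sigma l)\ge0,\qquad
\pm\big(W_\pm+\lc\partial_xW_\pm-\sigma l\big)\big|_{x=l}\ge0,\qquad
\pm\big((\partial_t+g)W_\pm(0,t)-J-g\sigma l\big)\ge0 .
\]
The third inequality and \eqref{W} give $W_-(0,t)\le T\le W_+(0,t)$. Lemma~\ref{lem:cp} then gives $W_-\le W\le W_+$.

At a first time with $l=\Lambda_+$, we would have $\lc\cc\le\lc c_\infty-\varepsilon e^{-k_0\Lambda}$. Then $\dot l<-\varepsilon'$, so $l$ could not have reached $\Lambda_+$ from below. In the same way, $l=\Lambda_-$ would give $\dot l>\varepsilon'$. So the barriers hold for all $t\ge t_1$. After a time common to the family, $L_-<l<L_+$ and
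\[
m(L_--l)+\sigma(L_--l)\le\lc\cc\le m(L_+-l)+\sigma(L_+-l).
\]
By \eqref{gap}, $|z_1|+|z_2|+|u(l,t)|\le C(\delta+\varepsilon)$ from then on.

Finally, $au-Du_x=J-J^L$ at $x=0$. Apply Lemma~\ref{lem:cp} to $\pm u-\kappa-\kappa'e^{-gt}$. Here $\kappa=C(\delta+\varepsilon)$ dominates both $|u(l,t)|$ and $|J-J^L|/a$, and $\kappa'$ is large enough to cover the starting time. We obtain $\Lim\|u\|_\infty\le C(\delta+\varepsilon)$. Let $\varepsilon\to0$.
\end{proof}

\subsubsection{Reaching a long steady state}
A held input does not prescribe $J$, because $J$ contains $c(0,t)$. In a long axon, however, the region near the soma is close to a linear system on a half-line. That system has at most one unstable mode. The mode is real, so it can be controlled with any period.

Put
\[
k=1+\frac aD,\qquad \nu=D+a-g,\qquad \kappa_h=\frac{e^{\nu h}}{D\int_0^he^{\nu s}ds}.
\]
For $\ell\ge2$, let $\zeta$ be a translate of a fixed smooth cutoff, with $\zeta=1$ on $[0,\ell-1]$ and $\zeta=0$ on $[\ell,\infty)$. Consider the feedback
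\begin{equation}\label{long}
\qs(t)=q^L-\kappa_h\int_0^\ell\zeta(x)e^{-kx}\big(c(x,nh)-c^L(x)\big)\,dx,\qquad nh\le t<(n+1)h .
\end{equation}
Also put
\[
\eta=e^{-a\ell/(2D)},\qquad \ell_1=\ell+1+v_0\big(h+\tau(\ell+1)\big),\qquad M=c_\infty K_-e^{\mu L}.
\]

\begin{proposition}\label{pr:long}
Assume \eqref{cond}. For every $h>0$ there is $\ell\ge2$ with the following property. Let $c_0\ge0$ and $l_0\ge\ell_1$, and let $L$ be so large that
\begin{equation}\label{bigL}
L\ge\ell,\qquad m(L)\ge2T_*(\ell+1),\qquad \eta M\ge1+\|c_0\|_\infty .
\end{equation}
Then the solution under \eqref{long} exists for all $t\ge0$ and is nonnegative. Moreover $E_\infty^L(t)$ is bounded and tends to $0$. For fixed $L$, the bound and the convergence are uniform over such initial states with $l_0$ bounded.
\end{proposition}

\begin{proof}
In this proof, $C$ and the constants in $O(\cdot)$ depend only on $h$ and the model constants. We take $\ell$ so large that $\eta$ is small in terms of them.

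\emph{Step 1: the half-line system.} Let $\mathcal H=L^2((0,\infty),e^{-ax/D}dx)$. Let $\mathcal H_1$ be the corresponding $H^1$ space and $\mathcal H_{-1}$ its dual. The operator $D\partial_x^2-a\partial_x-g$ with $v_x(0)+v(0)=0$ is self-adjoint on $\mathcal H$. The substitution $v=e^{ax/(2D)}\tilde v$ turns it into $D\partial_x^2-g_0$ with a Robin condition. Its spectrum therefore consists of $(-\infty,-g_0]$ and the simple eigenvalue $\nu$, with eigenfunction $e^{-x}$.

Put $P(v)=(v,e^{-x})_{\mathcal H}=\int_0^\infty e^{-kx}v\,dx$, and consider
\begin{equation}\label{half}
\Po v=F,\qquad v_x(0,t)+v(0,t)=U(t)=\kappa_hP(v(nh)),\qquad nh\le t<(n+1)h .
\end{equation}
We claim that, for $t\ge h$,
\begin{equation}\label{iss}
|v(0,t)|+|U(t)|\le Ce^{-gt}\|v(\cdot,0)\|_{\mathcal H}+C\sup_{s\le t}e^{-g(t-s)}\|F(s)\|_{\mathcal H_{-1}} .
\end{equation}
Indeed, $\dot P=\nu P-DU+\langle F,e^{-x}\rangle$, and the gain $\kappa_h$ cancels the contribution of $P(nh)$ to $P((n+1)h)$. So $|P(t)|+|U(t)|$ is bounded by $C\sup\|F\|_{\mathcal H_{-1}}$ over the last two periods, plus $C\|v(\cdot,0)\|_{\mathcal H}$ when $t<h$.

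On the orthogonal complement of $e^{-x}$, fix $g_1\in(g,g_0)$ and use the spectral theorem together with $|v(0)|^2\le C\|v\|_{\mathcal H}\|v\|_{\mathcal H_1}$. They show that the semigroup, followed by evaluation at $0$, has norm at most $Ct^{-3/4}e^{-g_1t}$ on $\mathcal H_{-1}$. The boundary input acts as the source $-DU\delta_0\in\mathcal H_{-1}$. Variation of constants now gives \eqref{iss}.

\emph{Step 2: a positive reference motion.} Let $(\hat v,\hat U)$ solve \eqref{half} with $F=0$ and $\hat v(x,0)=-e^{-\mu x}$. Then $\hat U=0$ for $t\ge h$. The function $\hat c=e^{-\mu x}+\hat v$ solves $\Po\hat c=0$, starts from zero, and has input $\hat q=\mu-1-\hat U$.

For $t\ge h$ we have $P(\hat c)=P_*:=1/(k+\mu)$. On $[0,h)$ the input is a constant $\hat q_0$, and $P(\hat c)=D\hat q_0\int_0^te^{\nu s}ds$. Hence $\hat q_0>0$, and $P(\hat c)\le P_*$ at all times.

The function $Y(x,t)=\int_0^\infty e^{-ky}\hat c(x+y,t)\,dy$ belongs to $\mathcal H_1$, since $k>a/(2D)$. It solves $\Po Y=0$, starts from zero, and has $Y(0,t)=P(\hat c)\le P_*$. The maximum principle gives $Y\le P_*e^{-\mu x}$. For $t\ge h$ equality holds at $x=0$, so $Y_x(0,t)\le-\mu P_*$. Since $\hat c=kY-Y_x$, we get $\hat c(0,t)\ge1$. With \eqref{iss}, this gives
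\begin{equation}\label{ref}
0\le\hat v(0,t)\le Ce^{-gt}\qquad(t\ge h).
\end{equation}

\emph{Step 3: existence and positivity.} By \eqref{ss}, we have $c^L=Me^{-\mu x}+O(1)$ on $[0,L]$, $q^L=M(\mu-1)+O(1)$ and $J^L=(a+D\mu)M+O(1)$. Each $O(1)$ is $O(\eta M)$ by \eqref{bigL}. While $l>\ell$, the function $v=\zeta u$ solves \eqref{half} with
\begin{equation}\label{src}
F=-2D(\zeta'u)_x+(D\zeta''+a\zeta')u,\qquad \|F\|_{\mathcal H_{-1}}\le C\eta\sup_{[0,\ell]}|u| .
\end{equation}
Moreover $\|v(\cdot,0)-M\hat v(\cdot,0)\|_{\mathcal H}\le C\eta M$.

The first input is therefore $M\hat q_0+O(\eta M)>0$. By Lemma~\ref{lem:wp}, the solution exists on $[0,h]$ with $0\le c\le CM$ and $l\ge\ell_1-v_0h>\ell$.

Let $\Sigma(t)=\sup_{s\le t}\|c(s)\|_\infty$. Consider a time $t\ge h$ up to which the solution exists with $c\ge0$ and $l>\ell$. Applying \eqref{iss} to $v-M\hat v$ gives
\begin{equation}\label{close}
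|u(0,t)-M\hat v(0,t)|+|U(t)|\le C\eta\big(M+\Sigma(t)\big).
\end{equation}
Then \eqref{b1} yields $\Sigma(t)\le CM+C\eta\Sigma(t)$, so $\Sigma(t)\le CM$. From \eqref{ref} and \eqref{close},
\begin{equation}\label{Jest}
c(0,t)\ge M/2,\qquad J-J^L=(a+D)M\hat v(0,t)+O(\eta M)\ge-J^L/2 .
\end{equation}
Hence $T(t)\ge\frac12m(L)(1-e^{-g(t-h)})$. It follows that $l\ge\ell+1$. Up to time $h+\tau(\ell+1)$ this comes from $\dot l\ge-v_0$, and afterwards from Lemma~\ref{lem:grow}.

The bounds $c(0,t)\ge M/2$, $l\ge\ell+1$ and $c\le CM$, together with Lemma~\ref{lem:wp}(a,b), show that the interval under consideration cannot have a finite end. So all these estimates hold for all $t\ge h$.

\emph{Step 4: convergence.} Fix $L$, and take the family of all such solutions with $l_0$ below a given bound. It has $0\le c\le CM$, and hence bounded $\dot l$. By \eqref{ref} and \eqref{Jest}, $\delta=\Lim|J-J^L|\le C\eta M\le J^L/2$. Now \eqref{iss} applied to $v$, \eqref{src} and Proposition~\ref{pr:flux} give
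\[
\delta\le C\eta\,\Lim E_\infty^L\le CC_1\eta\,\delta .
\]
For small $\eta$ this forces $\delta=0$, and then $\Lim E_\infty^L=0$.
\end{proof}

\subsubsection{Moving between steady states}
On the way back to $\ls$, the axon may meet lengths at which $h$ is resonant and $\Re\lambda>0$. By Theorem~\ref{th:local}(b), it cannot be stabilized exponentially there. It can still pass such a length, if its unstable coordinates are prepared in advance.

\begin{proposition}\label{pr:move}
Suppose that $h$ is not critical at $L_*$. There is an open interval $I\ni L_*$ with the following property. Let $L',L''\in I$, with $h$ not resonant at $L'$, and let $r''>0$. Then there are $r'>0$ and $N\in\N$ such that every initial state with $E_\infty^{L'}(0)\le r'$ admits $N$ input values for which the solution exists on $[0,Nh]$ and
\[
c>0,\qquad E_\infty^{L_*}\le1,\qquad E_\infty^{L''}(Nh)\le r'' .
\]
\end{proposition}

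\begin{proof}
Work in a chart at $L_*$. Let $(Z^L,U^L)$ represent the steady state and input of length $L$ in this chart. By Lemma~\ref{lem:hautus}, the eigenvalues of $S$ on the unit circle are controllable. Choose $K_*$ such that $S_*=S+B_hK_*$ has no spectrum on that circle.

Split $H=H_{\rm s}\oplus H_{\rm u}$ into the stable and unstable subspaces of $S_*$, and let $d=\dim H_{\rm u}<\infty$. Choose an equivalent norm $\|Z\|=\max\{\|Z_{\rm s}\|,\|Z_{\rm u}\|\}$ in which $S_*$ on $H_{\rm s}$ and $S_*^{-1}$ on $H_{\rm u}$ have norms at most $\kappa\in(0,1)$. Fix $\varepsilon>0$ with $\kappa+2\varepsilon<1$, and write
\[
\mathcal G_L(Z)=\mathcal F\big(Z,\ U^L+K_*(Z-Z^L)\big)=S_*Z+R_L(Z).
\]
Then $\mathcal G_L(Z^L)=Z^L$. Take a small ball $\mathcal B=\{\|Z\|\le\rho\}$, and then a small interval $I$. We can arrange that, for $L\in I$, the map $R_L$ is $\varepsilon$-Lipschitz on $\mathcal B$, $\|R_L(0)\|\le\varepsilon\rho$, and $\|Z^L\|<\rho$.

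\emph{A cone property.} Let $\Delta$ be the difference of two points of $\mathcal B$, and $\Delta^+$ the difference of their images under $\mathcal G_L$. Then $\|\Delta^+_{\rm s}\|\le(\kappa+\varepsilon)\|\Delta\|$. If $\|\Delta_{\rm u}\|\ge\|\Delta_{\rm s}\|$, then also
\[
\|\Delta^+_{\rm u}\|\ge(\kappa^{-1}-\varepsilon)\|\Delta\|\ge(1+\varepsilon)\|\Delta\| .
\]
So a nonzero difference in the cone $\|\Delta_{\rm u}\|\ge\|\Delta_{\rm s}\|$ stays there and grows geometrically. An orbit of $\mathcal G_L$ that remains in $\mathcal B$ forever thus never differs from $Z^L$ by a nonzero vector of this cone. Its distance to $Z^L$ therefore shrinks by the factor $\kappa+\varepsilon$ at each step.

\emph{Orbits that remain in $\mathcal B$.} We use the Lyapunov--Perron construction. For a sequence $L(n)\in I$ and $\xi\in H_{\rm s}$ with $\|\xi\|\le\rho$, the orbit equations can be written as
\[
Z_{0,\rm s}=\xi,\qquad Z_{n+1,\rm s}=S_*Z_{n,\rm s}+R_{L(n)}(Z_n)_{\rm s},\qquad Z_{n,\rm u}=S_*^{-1}\big(Z_{n+1,\rm u}-R_{L(n)}(Z_n)_{\rm u}\big).
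\]
The right sides define a contraction on the sequences in $\mathcal B$. Hence the initial points of the orbits that remain in $\mathcal B$ form a Lipschitz graph $Z_{\rm u}=\Theta(Z_{\rm s})$.

Let $\Theta_i$ be the graph for the sequence equal to $L'$ for $n<i$ and to $L''$ for $n\ge i$. Let $\Theta_\infty$ be the graph for the constant sequence $L'$. The cone property over the first $i$ steps gives
\begin{equation}\label{graphs}
\sup\|\Theta_i-\Theta_\infty\|\le2\rho(1+\varepsilon)^{-i}.
\end{equation}
For small $I$, the operator $S'=D\mathcal G_{L'}(Z^{L'})$ is hyperbolic, and its stable subspace $H'_{\rm s}$ has codimension $d$. The contraction is $C^1$ near the constant orbit $Z^{L'}$, so $\Theta_\infty$ is $C^1$ near $Z^{L'}_{\rm s}$. Differentiation shows that the tangent vectors to its graph at $Z^{L'}$ have bounded orbits under $S'$. The tangent space is therefore $H'_{\rm s}$.

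\emph{Landing on the graph.} Apply $\mathcal G_{L'}$ for $d$ steps from a state $Z$, adding small numbers $p=(p_1,\dots,p_d)$ to the inputs. Call the result $X(Z,p)$, and put
\[
\Psi_i(Z,p)=X(Z,p)_{\rm u}-\Theta_i\big(X(Z,p)_{\rm s}\big).
\]
After the fixed change of variable $\xi\mapsto\xi+(L'-L_*)\chi(\xi)$ and a translation of the state, our chart becomes a chart at $L'$. So Lemma~\ref{lem:hautus} applies to the linearization of $\mathcal F$ at $(Z^{L'},U^{L'})$. Let $B'$ be its input vector.

Since $h$ is not resonant at $L'$, and feedback does not affect the Hautus test, the pair induced by $(S',B')$ on $H/H'_{\rm s}$ is controllable. Hence $B',S'B',\dots,(S')^{d-1}B'$ form a basis of this quotient. This means that $p\mapsto\Psi_\infty(Z^{L'},p)$, which vanishes at $0$, has an invertible derivative there. Its Brouwer degree on a small ball is thus nonzero.

By \eqref{graphs} and continuity, there are $i$ and $r'$ such that $\Psi_i(Z,\cdot)$ has a zero $p$ in this ball whenever $E_\infty^{L'}\le r'$. If $d=0$, no correction is needed. Apply the $d$ corrected inputs, then $\mathcal G_{L'}$ for $i$ steps, and then $\mathcal G_{L''}$. The orbit remains in $\mathcal B$, so it converges to $Z^{L''}$ at a uniform geometric rate. The last estimate in \eqref{inter}, taken at $L''$, gives a common $N$.

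Finally, \eqref{inter} at $L_*$ shows that $E_\infty^{L_*}$ stays as small as we wish, provided that $\rho$, $I$, $r'$ and the ball of corrections were chosen small. In particular $E_\infty^{L_*}\le1$ and $c>0$.
\end{proof}

\subsection{Global exponential convergence under PETC}

\begin{theorem}\label{th:global}
Assume $g\lc^2\le D+a\lc$, and let $\ls>0$. Let $h>0$ be critical at no length $L\ge\ls$, and let $0<\omega<\omega^*(h)$. Then there is a full-state PETC with period $h$ that has the following properties.
\begin{enumerate}
\item[(a)] For every $l_0>0$ and every nonnegative $c_0\in H^1(0,l_0)$, the closed loop has a unique solution for all $t\ge0$, with $c\ge0$ and $l>0$.
\item[(b)] For every $R\ge1$ there is $C_R$ such that, if $1/R\le l_0\le R$ and $\|c_0\|_\infty\le R$, then
\[
E_\infty(t)\le C_Re^{-\omega t}E_\infty(0)\qquad(t\ge0).
\]
\item[(c)] For these initial states, the controller switches permanently to the length-only law \eqref{ctrl} within a time bounded in terms of $R$.
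\end{enumerate}
The conditions on $h$ hold, for all $\omega>0$ at once, for every $h\le h_*$ and for all but countably many $h>h_*$.
\end{theorem}

\begin{proof}
The last statement follows from Propositions~\ref{pr:spec} and \ref{pr:lines}.

By Theorem~\ref{th:local}(a), there is $r_0>0$ such that the law \eqref{ctrl}, started with $E_\infty\le r_0$, satisfies \eqref{dec} and keeps $c>0$. The intervals of Proposition~\ref{pr:move} cover $[\ls,\infty)$, and the non-resonant lengths are dense by Proposition~\ref{pr:lines}. We can therefore choose lengths
\[
\ls=L_0<L_1<L_2<\cdots,\qquad L_i\to\infty,
\]
such that consecutive ones lie in a common interval and $h$ is not resonant at $L_i$ for $i\ge1$. Define $r_i$ recursively as the radius $r'$ that Proposition~\ref{pr:move} gives for $(L',L'',r'')=(L_i,L_{i-1},r_{i-1})$. Take $\ell$ and $\ell_1$ from Proposition~\ref{pr:long}, and put $T_1=T_*(\ell_1)$. None of these choices depends on the initial state.

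The controller has four modes and uses $\theta_n=0$ in the first three. It starts in Mode~4 if $E_\infty(0)\le r_0$, and in Mode~1 otherwise.
\begin{enumerate}
\item Hold $\qs=T_1(g+2v_0/l_0)/D$ until the first sampling time with $l\ge\ell_1$.
\item Take the least $i\ge1$ such that $L=L_i$ satisfies \eqref{bigL} for the current profile. Apply \eqref{long} until the first sampling time with $E_\infty^{L_i}\le r_i$.
\item Carry out the transfers $L_i\to L_{i-1}\to\dots\to L_0$ of Proposition~\ref{pr:move}. Each is computed from the state sampled at its start.
\item Apply \eqref{ctrl}, starting from $\hat Z=0$.
\end{enumerate}

In Mode~1 we have $\qs>0$. By Lemma~\ref{lem:wp}, $c$ is nonnegative and is bounded on bounded time intervals in terms of $R$. By \eqref{W},
\[
\dot T\ge g(T_1-T)+2v_0T_1/l_0 .
\]
So $T\ge T_1$ from the time $t_1=l_0/(2v_0)$ on, while $l\ge l_0/2$ up to $t_1$. After $t_1$,
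\[
\lc\cc\ge T_1-(\sigma+\|c\|_\infty)\,l .
\]
Since $T_1>\lc c_\infty$, this gives $\dot l>0$ whenever $l$ is small. Thus $l$ is bounded away from zero on bounded intervals, and the solution continues by Lemma~\ref{lem:wp}(a). By Lemma~\ref{lem:grow}, Mode~1 ends no later than $t_1+\tau(\ell_1)+\ell_1/v_0+h$.

At that time $l$ and $\|c\|_\infty$ are bounded in terms of $R$. So only finitely many indices $i$ can be selected in Mode~2. By Proposition~\ref{pr:long}, this mode keeps $c\ge0$, and its duration and its states are bounded in terms of $R$. The same holds for Mode~3 by Proposition~\ref{pr:move}. Mode~3 ends with $E_\infty\le r_0$, so Theorem~\ref{th:local}(a) applies in Mode~4. This proves (a) and (c).

If $E_\infty(0)\le r_0$, then (b) is \eqref{dec}. Otherwise the bounds above give $E_\infty(t)\le C_R'e^{-\omega t}\le(C_R'/r_0)e^{-\omega t}E_\infty(0)$.
\end{proof}

Since $l$ is bounded along each solution, the $L^2$ error $E_2$ also decays at the rate $\omega$. By Theorem~\ref{th:local}(b), the bound $\omega^*(h)$ on the rate cannot be increased.

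\section{Numerical Values}

Table~\ref{tab} lists the nominal constants of \cite{diehl}, which are also used in \cite{ddk}. We only evaluate the conditions of the theorems and report no simulation.

\begin{table}[h]
\caption{Nominal biological constants}\label{tab}
\centering
\begin{tabular}{c|c|c|c}
\hline
Parameter&Value&Parameter&Value\\
\hline
$D$&$10^{-11}$ m$^2$/s&$\rg$&$1.783\times10^{-5}$ m$^4$/(mol s)\\
$a$&$10^{-8}$ m/s&$\tilde r_{\rm g}$&$0.053$ s$^{-1}$\\
$g$&$5\times10^{-7}$ s$^{-1}$&$c_\infty$&$0.0119$ mol/m$^3$\\
$\lc$&$4\times10^{-6}$ m&&\\
\hline
\end{tabular}
\end{table}

Here $g\lc^2=8\times10^{-18}$ m$^2$/s and $D+a\lc\approx10^{-11}$ m$^2$/s, so \eqref{cond} holds by six orders of magnitude. Formula \eqref{hstar} gives
\[
s_0\approx2.12\times10^{-4}\ {\rm s}^{-1},\qquad \Omega\approx2.26\times10^{-5}\ {\rm s}^{-2},\qquad h_*\approx661\ {\rm s}.
\]
Both theorems therefore apply to every target length and every rate, for all periods up to 11 minutes and for all but countably many longer ones. The first version of \cite{ddk} uses $h=0.5$ ms for the same constants. The gains, the local radius and the constants $C_R$ depend on $h$ and $\omega$, and we have not estimated them.

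\section{Conclusion}

PETC of axon growth does not need a short sampling period. Locally, the only limit on the decay rate is resonance with the single possible pair of non-real eigenvalues, and samples of the length suffice for feedback. Under $g\lc^2\le D+a\lc$, and for non-critical periods, a switched full-state PETC attains the same rates from every nonnegative $H^1$ initial state. Three cases are not settled here: the borderline rate $\omega=\omega^*(h)$, global stabilization at the countably many critical periods, and global stabilization when \eqref{cond} fails. A global design that limits the overshoot, or that uses only the measured length, would be of practical interest.

\end{document}
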